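\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{{\mathbf E}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Remark}{\medskip\noindent\emph{Remark:} }

\begin{document}

\title[An equal-area rule for closing a pair trade]
{An equal-area rule for closing a pair trade with jumps and a wide stop-loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The holder of a pair trade must decide when to take profit, knowing that the
position is liquidated if the spread falls to a stop-loss level. For an
Ornstein-Uhlenbeck spread with jumps, Larsson, Lindberg and Warfheimer related
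this question to a free boundary problem, which they treated numerically. We
solve the stopping problem asymptotically, as the stop-loss level tends to
$-\infty$, for every centred L\'evy noise with jumps of both signs and a finite
moment of some order greater than one. The optimal closing level obeys an
equal-area rule that involves only the stationary density $p$ of the spread.
On the way we prove that, for every Ornstein-Uhlenbeck type process with
upward jumps, a stationary law and mean reversion rate $\mu$, the mean time to
reach a high level $y$ is asymptotic to $1/(\mu yp(y))$. Neither result
requires any regularity of the jump tails. In the model of Larsson, Lindberg
and Warfheimer we show that the free boundary problem has exactly one solution
for all sufficiently wide stop-loss levels, and that the optimal target falls
short of the accepted loss by an amount that tends to the largest possible
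jump.
\end{abstract}

\maketitle

\section{Introduction}

In a pair trade an investor buys one asset and sells a related one, expecting
the difference of their prices to revert to its usual value. The position is
normally protected by a stop-loss order. What remains to be chosen is the
moment at which to take profit. An ambitious target pays more when it is
reached, but it gives the stop-loss order more time to be triggered.

Ekstr\"om, Lindberg and Tysk \cite{ELT} solved this problem for a Gaussian
Ornstein-Uhlenbeck spread, and Leung and Li \cite{LeungLi} added transaction
costs and the choice of an entry time. Larsson, Lindberg and Warfheimer
\cite{LLW} introduced bounded symmetric jumps. They proved a verification
theorem and computed the target by finite elements, leaving existence and
uniqueness for their free boundary problem open. Trading levels for other
L\'evy models are optimized within families of threshold rules in
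\cite{ES,LeungLu}. In this paper we show that, when the stop-loss is wide, a
single equation describes the optimal target for a general L\'evy noise.

Let $Z$ be a L\'evy process with Gaussian coefficient $\sigma\ge0$ and L\'evy
measure $\nu$, and let the spread $U$ solve
\begin{equation}\label{sde}
dU_t=-\mu U_t\,dt+dZ_t,\quad t>0,
\end{equation}
where $\mu>0$. We use two sets of assumptions, of which the second is the
stronger:
\begin{itemize}
\item[(A)] $\E\log(2+|Z_1|)<\infty$ and $\nu((0,\infty))>0$.
\item[(B)] $\E|Z_1|^{1+\gamma}<\infty$ for some $\gamma\in(0,1)$, $\E Z_1=0$,
and $\nu$ charges both $(0,\infty)$ and $(-\infty,0)$.
\end{itemize}
The logarithmic moment is necessary and sufficient for $U$ to have a stationary
law $\pi$. Under (A) this law is selfdecomposable and nondegenerate. It
therefore has a unimodal density $p$, which is continuous except possibly at
one point; see \cite[\S\S17, 27, 28, 53]{Sato} and \cite{Yamazato}. Put
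\[
q(y)=\mu|y|\,p(y).
\]
Let $\tau_y$ be the first time that $U\ge y$ if $y>0$, and the first time that
$U\le y$ if $y<0$. For a stop-loss level $a<0$ and a discount rate $r\ge0$, the
value function is
\begin{equation}\label{V}
V(x)=\sup_\tau\E_x\big[e^{-r(\tau\wedge\tau_a)}U_{\tau\wedge\tau_a}\big],
\quad x\in\RR,
\end{equation}
where $\tau$ ranges over all stopping times and the subscript indicates the
starting point. The problem in \cite{LLW} has $r=0$. The lowest level at which
it is optimal to take profit is
\[
b=b(a,r)=\inf\{x>a:\,V(x)=x\}.
\]
We write $\sim$ when the ratio of two quantities tends to one. Our main result
is the following.

\begin{theorem}\label{thm:main}
Assume \emph{(B)}, and let $a\to-\infty$ and $r\to0$ in any manner, $r=0$ being
allowed.
\begin{itemize}
\item[a)] We have $b\to\infty$ and
\begin{equation}\label{rule}
\int_b^\infty q(y)\,dy\;\sim\;\int_{-\infty}^a q(y)\,dy+(b-a)\,q(a)+rb.
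\end{equation}
\item[b)] $V(x)=b+o(1)$ for each fixed $x$. Eventually $V(x)=x$ for all
$x\ge b+4b^{-\gamma/2}$.
\item[c)] If $\int_{(-\infty,0)}|z|\,\nu(dz)<\infty$, then eventually $\tau_b$
is exactly optimal in \eqref{V} for every $x$.
\end{itemize}
\end{theorem}

Since $\pi$ has mean zero, equality in \eqref{rule} with $r=0$ reads
\[
\int_a^b\big(y\,p(y)-a\,p(a)\big)\,dy=0 .
\]
So one draws the graph of $y\,p(y)$, follows the horizontal line from the point
of the graph at $y=a$, and stops when the areas enclosed below and above the
line are equal. Nothing is needed except the stationary density. The accuracy
with which this locates $b$ depends on the upper tail.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $b_*>0$ be the level that gives
equality in \eqref{rule}. If $\int_y^\infty q=O(yq(y))$ as $y\to\infty$, then
$b/b_*\to1$. If $\int_y^\infty q=O(q(y))$, then $b-b_*\to0$.
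\end{corollary}

For example, let $r=0$ and let $p$ be even. If $p(y)\sim ky^{-1-\alpha}$ with
$\alpha>1$, then $b/|a|$ tends to the positive root $s$ of
$s^{1-\alpha}=\alpha+(\alpha-1)s$. If $p(y)\sim ky^\beta e^{-\alpha y}$ with
$\alpha>0$, then $b=|a|-\alpha^{-1}\log(2\alpha|a|)+o(1)$.

The function $q$ appears because it is the rate at which the spread visits
distant levels.

\begin{theorem}\label{thm:passage}
Assume \emph{(A)}. For all $x\in\RR$ and $s>0$,
\[
\lim_{y\to\infty}\P_x\big(q(y)\tau_y>s\big)=e^{-s},\qquad
\lim_{y\to\infty}\mu\,y\,p(y)\,\E_x\tau_y=1 .
\]
\end{theorem}

With this in mind, \eqref{rule} has the form of a reservation price equation,
as in the search models going back to \cite{MM}. The left side is the rate at
which waiting produces gains in excess of $b$. The right side is the rate at
which it produces losses, including those from jumps past the stop-loss level.

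For the Gaussian process the formula in Theorem~\ref{thm:passage} is a
classical one of Kramers type. For compound Poisson noise without a Brownian
part, $q$ is the crossing intensity in Rice's formula, and the closest earlier
result is the limit theorem of Borovkov and Last \cite{BL} for high crossings
of piecewise deterministic processes. Their argument counts crossings, which is
not possible for paths of unbounded variation. Transforms of $\tau_y$ are known
when upward jumps are absent or exponential \cite{Hadjiev,BN}. Extremes of $U$
and of related processes have been studied for subexponential, convolution
equivalent and other regular classes of tails \cite{Albin,Asmussen,FKL}, as
have exit times in the small noise limit \cite{IPW}. Theorem~\ref{thm:passage}
places no restriction on the small jumps and none on the shape of the tails.

Finally we return to the model of \cite{LLW}. There $r=0$, $\sigma>0$, and $Z$
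is the sum of $\sigma$ times a Brownian motion and a compound Poisson process
with $\nu(dz)=\lambda\varphi(z)\,dz$. Here $\lambda>0$ and $\varphi$ is a
continuous even probability density with compact support. Let $J$ be the
largest point of this support and $\cG$ the generator of $U$. The free boundary
problem is to find $(u,y)$, $y>a$, such that
\begin{equation}\label{FBP}
\begin{aligned}
\cG u(x)&=0, && x\in(a,y),\\
u(x)&=x, && x\notin(a,y),\\
u'(y-)&=1 .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:bounded}
In the model just described, \eqref{FBP} has exactly one classical solution for
all sufficiently large $|a|$, namely $(V,b)$. If $\theta=\theta(a)>0$ solves
\begin{equation}\label{theta}
\tfrac12\sigma^2\theta^2+\lambda\int(\cosh\theta z-1)\varphi(z)\,dz
=\mu|a|\theta,
\end{equation}
then, as $a\to-\infty$,
\begin{equation}\label{gap}
b=|a|-\frac{\log(2|a|\theta)+o(1)}{\theta},
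\qquad\text{and in particular}\qquad |a|-b\to J .
\end{equation}
\end{theorem}

\Remark The limit $J$ does not depend on $\sigma$, $\mu$, $\lambda$ or the
shape of $\varphi$. All our results are asymptotic. We make no claim about the
accuracy of \eqref{rule}, or about uniqueness in \eqref{FBP}, when the
stop-loss is narrow.

\medskip
Section~\ref{sec:passage} contains the proof of Theorem~\ref{thm:passage}. Its
estimates are used in Section~\ref{sec:main} to prove Theorem~\ref{thm:main}
and Corollary~\ref{cor}. Theorem~\ref{thm:bounded} is proved in
Section~\ref{sec:FBP}.

\section{Proof of Theorem \ref{thm:passage}}\label{sec:passage}

We assume (A) and begin with some preliminary facts. Adding a constant to $U$
only changes the drift of $Z$ and does not affect the theorem. We may therefore
suppose that $\pi$ charges both half-lines, which is automatic under (B). The
letters $C,\eta$ denote positive constants that depend only on $\mu$, the law
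of $Z$ and, under (B), $\gamma$. We write $\cL$ for the generator of $Z$, so
that $\cG f=\cL f-\mu xf'$. We also write $\P_\pi$ for the law of the
stationary process, $M_T=\sup_{t\le T}U_t$ and $\bar\pi(y)=\pi([y,\infty))$.

The solution of \eqref{sde} is
\[
U_t=U_0e^{-\mu t}+Y_t,\qquad Y_t=\int_0^te^{-\mu(t-s)}\,dZ_s,
\]
and $Y_t$ converges in law to $\pi$. Paths are increasing in $U_0$. Hence every
nonnegative nondecreasing functional $\Phi$ of the path satisfies
\begin{equation}\label{compare}
\E_x\Phi\le \E_\pi\Phi/\bar\pi(0),\quad x\le0 .
\end{equation}
The variables $\xi_k=\sup_{s\le1}|Z_{k+s}-Z_k|$ are independent and identically
distributed, and they inherit the moments assumed of $Z_1$
\cite[Theorem~25.18]{Sato}. Integration by parts gives
\begin{equation}\label{Ybound}
|Y_t|\le2\sup_{s\le t}|Z_s|,\qquad
\sup_{t\le T}|Y_t|\le C\max_{0\le k\le T}\xi_k .
\end{equation}
Since $\P(\xi_0>y)\log y\to0$, it follows that
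\begin{equation}\label{short}
y^{-1}\sup_{t\le t_y}|Y_t|\to0\ \text{ in probability},
\qquad\text{where } t_y=\frac2\mu\log y .
\end{equation}

Let $\rho$ and $\rho'$ be the entry times of $(-\infty,0]$ and $[0,\infty)$.
For each $L>0$ there is a $t$ with $\inf_{x\le L}\P_x(U_t\le0)>0$. So the mean
time spent in $[0,L]$ before $\rho$ is bounded, uniformly in the starting
point. For $\Lambda(x)=\log(1+x^2)$ the function $\cG\Lambda$ is bounded and,
by dominated convergence, tends to $-2\mu$ as $|x|\to\infty$. Dynkin's formula,
and the same argument for $\rho'$, now give
\begin{equation}\label{return}
\E_x\rho+\E_x\rho'\le C\log(2+|x|).
\end{equation}

\subsection{The stationary density}

Upward jumps prevent $p$ from dropping abruptly, however irregular $\nu$ may
be.

\begin{lemma}\label{lem:density}
As $y\to\infty$, $p(y+h)/p(y)\to1$ uniformly for $|h|\le(\log y)^{-2}$.
\end{lemma}

\begin{proof}
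Choose $0<j<j'$ with $\nu([j,j'])>0$, and let $\nu_2$ be half the restriction
of $\nu$ to $[j,j']$. Split off from $Z$ a compound Poisson process with L\'evy
measure $\nu_2$. Then $p=p_1*p_2$, where $p_2$ is the stationary density for
this process and $p_1$ that for the remainder. Both are unimodal. The law with
density $p_2$ lives on $(0,\infty)$ and has all exponential moments. It has no
drift, and its L\'evy density is $\nu_2((z,\infty))/(\mu z)$. Differentiating
its Laplace transform gives the standard identity
\begin{equation}\label{steutel}
\mu xp_2(x)=\int\Big(\int_{x-z}^xp_2(s)\,ds\Big)\nu_2(dz),\quad x>0 .
\end{equation}
Fix $\bar x>j'$ beyond the mode of $p_2$. On $[\bar x,\infty)$ the function
$p_2$ is positive, nonincreasing and $C^1$. We claim that
\begin{equation}\label{logder}
-p_2'(x)/p_2(x)\le C\log(2+x),\quad x\ge\bar x .
\end{equation}

Put $x_n=\bar x+j'+nj/2$ and
$\theta_n=\max\{1,\sup_{[\bar x,x_n]}(-p_2'/p_2)\}$. If $x\in[x_n,x_{n+1}]$ and
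$z\in[j,j']$, then $[x-z,x-z+j/2]\subset[\bar x,x_n]$, so that
\[
\int_{x-z}^xp_2(s)\,ds\ge p_2(x-z)\,\frac{1-e^{-j\theta_n/2}}{\theta_n}.
\]
By \eqref{steutel}, $-(\mu xp_2)'\le\int p_2(x-z)\,\nu_2(dz)$. Dividing by
\eqref{steutel}, we find
\[
-\frac{p_2'(x)}{p_2(x)}\le\frac1x+\frac{\theta_n}{1-e^{-j\theta_n/2}},
\qquad\text{hence}\qquad
\theta_{n+1}\le\theta_n+\frac Cn+Ce^{-j\theta_n/4}
\]
for $n\ge1$. The increments of $\theta_n$ are thus bounded, and they are at
most $C/n$ whenever $\theta_n\ge(4/j)\log n$. Therefore $\theta_n=O(\log n)$,
which is \eqref{logder}.

Since $p$ is eventually nonincreasing, it suffices to bound
\[
p(y)-p(y+h)=\int\big(p_2(x)-p_2(x+h)\big)\,p_1(y-x)\,dx
\]
from above by $o(p(y))$ for $0\le h\le(\log y)^{-2}$. Let $y$ be large.

The range $x<\bar x$ contributes at most
$\|p_2-p_2(\cdot+h)\|_{L_1}\,p_1(y-\bar x)$. This is $o(p(y))$, because
$p(y)\ge p_1(y-\bar x)\int_{\bar x}^{\bar x+1}p_2$. The range
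$\bar x\le x\le y^2$ contributes at most $Ch(\log y)\,p(y)$, by \eqref{logder}.
The range $x>y^2$ contributes at most $p_2(y^2)\le Ce^{-y^2}$, whereas
$p(y)\ge\eta p_2(y+C)\ge e^{-Cy\log y}$ by \eqref{logder}.
\end{proof}

Under (B) we put $Q(y)=\int_y^\infty q$. The lemma implies
\begin{equation}\label{hazard}
p(y)\le C(\log y)^2\,\bar\pi(y),\qquad q(y)\le C(\log y)^2\,Q(y)
\end{equation}
for large $y$. Consequently, a shift of $y$ by $O(y^{-\beta})$, $\beta>0$,
changes $q(y)$, $\bar\pi(y)$ and $Q(y)$ only by factors $1+o(1)$. We use this
freely below.

\subsection{The descent from a high level}

From now on $\delta=y^{-1/2}$.

\begin{lemma}\label{lem:occupation}
Let $W\ge0$ be nonincreasing on $[0,\infty)$. For large $y$ and all $x$,
\[
\E_x\int_0^\rho W(|U_t-y|)\,dt\le
C\Big(\frac{\delta W(0)}y+\int_0^\infty\frac{W(s)}{y+s}\,ds
+W(y/2)\log y\Big).
\]
\end{lemma}

\begin{proof}
We first show that, for $z\ge0$ and $\frac12(1+z)^{-1/2}\le h\le1$,
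\begin{equation}\label{slab}
\E_x\int_0^\rho1_{[z,z+h]}(U_t)\,dt\le\frac{Ch}{1+z}.
\end{equation}
For bounded $z$ this was noted before \eqref{return}. Let $z$ be large, let
$x\in[z,z+h]$, and put $t_*=4h/(\mu z)$. Then $z-xe^{-\mu t}$ is at least
$\mu zt/4$ for $t_*\le t\le1/\mu$, and at least $z/4$ for $t\ge1/\mu$.

By \eqref{Ybound} and the law of the iterated logarithm at zero
\cite[Proposition~47.11]{Sato}, $\sup_{t\le1/\mu}t^{-2/5}|Y_t|$ is finite a.s.
Also $zt\ge\eta z^{1/10}t^{2/5}$ for $t\ge t_*$. Together with \eqref{short}
this shows that $U<z$ throughout $[t_*,t_z]$, with probability tending to one
uniformly in $x$ and $h$. Moreover $\P_x(U_{t_z}\le0)\to\pi((-\infty,0))>0$. So
from any point of $[z,z+h]$ the process has probability at least $\eta$ of
avoiding this interval during $[t_*,\rho)$. By the strong Markov property, the
left side of \eqref{slab} is at most $t_*/\eta$ for every $x$.

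To obtain the lemma, cover $[0,y/2]$ by intervals of length one, and
$[y/2,\infty)$ by the intervals $[y+k\delta,y+(k+1)\delta]$ that meet it.
\end{proof}

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$, and set
\[
f_y(x)=\chi\Big(\frac{x-y}\delta\Big),\qquad
g_y(x)=\int_{-\infty}^xf_y(s)\,ds .
\]
Thus $0\le(x-y)^+-g_y(x)\le\delta$. The next lemma says that only the drift
matters when Dynkin's formula is applied to these functions during a descent.

\begin{lemma}\label{lem:test}
As $y\to\infty$,
\begin{equation}\label{Lf}
\sup_x\E_x\int_0^\rho|\cL f_y(U_t)|\,dt\to0 .
\end{equation}
Under \emph{(B)} we also have, for large $y$,
\begin{equation}\label{Lg}
\delta+\sup_x\E_x\int_0^\rho|\cL g_y(U_t)|\,dt\le y^{-\gamma/2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $|\cL f_y|\le C\delta^{-2}$ everywhere. If $s=|x-y|\ge2\delta$, then
$f_y$ is constant within distance $s/2$ of $x$, so
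$|\cL f_y(x)|\le\nu(|z|\ge s/2)$. This is $O(s^{-2})$ for $s\le1$. By
Lemma~\ref{lem:occupation}, the left side of \eqref{Lf} is at most
\[
C\Big(\frac1{y\delta}+\int_1^\infty\frac{\nu(|z|\ge s/2)}{y+s}\,ds
+\nu(|z|\ge y/4)\log y\Big).
\]
This tends to zero, because $\int_{|z|>1}\log|z|\,\nu(dz)<\infty$.

Under (B),
\[
\cL g(x)=\tfrac12\sigma^2g''(x)+\int\big(g(x+z)-g(x)-zg'(x)\big)\,\nu(dz).
\]
Hence $|\cL g_y|\le C/\delta$ everywhere, and for $s=|x-y|\ge2\delta$,
\[
|\cL g_y(x)|\le\int_{|z|\ge s/2}|z|\,\nu(dz)\le C\max(s^{-1},s^{-\gamma}).
\]
Lemma~\ref{lem:occupation} bounds the supremum in \eqref{Lg} by
$Cy^{-\gamma}\log y$.
\end{proof}

\subsection{The passage time}

\begin{lemma}\label{lem:window}
As $y\to\infty$, uniformly in $T>0$,
\begin{align}
\P_\pi(M_T\ge y)&\le(1+o(1))\big(Tq(y)+\bar\pi(y)\big),\label{upper}\\
\P_\pi(\tau_y\le T)&\ge(1-o(1))\big(1-\P_0(\tau_y\le T)\big)\,Tq(y).
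\label{lower}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi(x)=\mu xf_y'(x)\ge0$, so that $\cG f_y=\cL f_y-\phi$. By stationarity
and Lemma~\ref{lem:density},
\begin{equation}\label{flux}
\E_\pi\int_0^T\phi(U_t)\,dt=T\int qf_y'=(1+o(1))\,Tq(y).
\end{equation}
On $\{\tau_{y+\delta}\le T\}$, apply Dynkin's formula to $f_y$ from
$\tau_{y+\delta}$ until the next visit to $(-\infty,0]$ or until $T$, whichever
comes first. The initial value is $1$ and the final value is at most
$f_y(U_T)$. By \eqref{Lf} and \eqref{flux},
\[
(1-o(1))\,\P_\pi(\tau_{y+\delta}\le T)\le(1+o(1))\,Tq(y)+\bar\pi(y).
\]
Replacing $y$ by $y-2\delta$ gives \eqref{upper}.

For \eqref{lower}, consider the successive time intervals that begin at an
entry into $[y,\infty)$ and end at the next visit to $(-\infty,0]$. Outside
them $\phi(U)$ vanishes. By Dynkin's formula and \eqref{Lf}, the integral of
$\phi(U)$ over each of them has conditional mean at most $1+o(1)$. By
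monotonicity, the probability that more than $k$ of them begin in $[0,T]$ is at
most $\P_\pi(\tau_y\le T)\,\P_0(\tau_y\le T)^k$. Summing over $k\ge0$ and using
\eqref{flux}, we obtain \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:passage}]
We use the blocking method of extreme value theory \cite{LLR}. By \eqref{short}
and \eqref{lower}, $t_yq(y)\to0$. Fix $s>0$ and an integer $n\ge1$, and put
\[
T=\frac s{nq(y)},\qquad H(z)=\P\Big(\sup_{t_y\le t\le T}Y_t<z\Big).
\]
The processes $Y^{(k)}_t=U_{kT+t}-e^{-\mu t}U_{kT}$, $0\le t\le T$, are
independent copies of $Y$. Under $\P_x$ or $\P_\pi$ the variables $U_{kT}$ are
tight. By \eqref{short}, the following hold for all $k<n$ with probability
tending to one: $|U|<y/2$ on $[kT,kT+t_y]$, and
$|U_{kT+t}-Y_t^{(k)}|\le1/y$ for $t_y\le t\le T$. Hence, for $z=y+O(\delta)$
and $1\le m\le n$,
\begin{equation}\label{blocks}
H(z-\delta)^m-o(1)\le\P(\tau_z>mT)\le H(z+\delta)^m+o(1)
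\end{equation}
under either measure. Take $m=1$ and $\P_\pi$. Lemma~\ref{lem:window} and
\eqref{compare} then give, for $z=y+O(\delta)$,
\[
\frac sn-\frac{Cs^2}{n^2}-o(1)\le1-H(z)\le\frac sn+o(1).
\]
Now take $m=n$ and $\P_x$ in \eqref{blocks}, and let first $y$ and then $n$
tend to infinity. This proves the exponential limit. By Fatou's lemma,
$\liminf q(y)\E_x\tau_y\ge1$.

For the opposite bound let $T=s/q(y)$, and divide the time after $\rho'$ into
trials. A trial starts in $[0,\infty)$, runs for a time $T$, and then continues
until $U\ge0$. It reaches $[y,\infty)$ with conditional probability at least
$\P_0(\tau_y\le T)=1-e^{-s}+o(1)$. By \eqref{return} and \eqref{Ybound}, its
conditional mean length is at most
\[
T+C\,\E\log(2+|Y_T|)\le T+C\,\E\max_{k\le T}\log(2+\xi_k)=T+o(T).
\]
Thus $\limsup q(y)\E_x\tau_y\le s/(1-e^{-s})$, and we let $s\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

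In this section we assume (B). Every estimate for $U$ then also holds for $-U$.
The idea is to run $V(U_t)$ under the stationary law. Its mean is constant, so
what it loses at high levels must be regained below the stop-loss level.

\subsection{Overshoots}

The law $\pi$ has a moment of order $1+\gamma$ and $p$ is unimodal, so
$q(y)\le Cy^{-1-\gamma}$ for large $y$. Since $\E_0\tau_y$ is nondecreasing,
Theorem~\ref{thm:passage} gives $q(z)\le2q(y)$ for $z\ge y$ and large $y$. Put
\[
\ell=\ell(y)=\log\frac1{q(y)},\qquad\gamma'=\frac\gamma{1+\gamma}.
\]
Using the bound $q(z)\le C\min(q(y),z^{-1-\gamma})$ for $z\ge y$, we get, for
large $y$,
\begin{equation}\label{crude}
\ell\ge\log y,\qquad\bar\pi(y)\le C\ell\,q(y),\qquad
yq(y)+Q(y)\le Cq(y)^{\gamma'} .
\end{equation}

\begin{lemma}\label{lem:overshoot}
Let $\kappa\ge0$ and $R=\kappa q(y)+Q(y)$. For large $y$ and all $T>0$,
\begin{align}
\E_\pi[\kappa+M_T-y;\,M_T\ge y]&\le C(T+\ell)R,\label{o1}\\
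\E_\pi[\kappa+U_{\tau_y}-y;\,\tau_y<\rho]&\le C\ell R.\label{o2}
\end{align}
If $y,T\to\infty$ and $Tq(y)\to0$, then, uniformly in $\kappa$,
\begin{equation}\label{o3}
\E_\pi[\kappa+U_{\tau_y}-y;\,\tau_y\le T]=(1+o(1))\,TR+O(\ell R).
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{o1} equals
$\kappa\P_\pi(M_T\ge y)+\int_y^\infty\P_\pi(M_T\ge z)\,dz$. So \eqref{o1}
follows from \eqref{upper}, \eqref{crude} and
$\int_y^\infty\bar\pi\le Q(y)/\mu$.

For \eqref{o2} take $T=t_y\le C\ell$ and split according to
$\tau_y\in[kT,(k+1)T)$. The term $k=0$ is covered by \eqref{o1}. If $k\ge1$,
the process has stayed in $(0,y)$ up to time $(k-1)T$. This has probability at
most $(1-\eta)^{k-1}$, because $\P_x(U_T\le0)\ge\eta$ for $x\le y$. On
$[kT,(k+1)T]$ the process then exceeds the one restarted from $0$ at time
$(k-1)T$ by at most $\delta$. So the $k$th term is at most
\[
(1-\eta)^{k-1}\,\E_0[\kappa+M_{2T}-(y-\delta);\,M_{2T}\ge y-\delta]
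\le C(1-\eta)^{k-1}\ell R,
\]
by \eqref{compare} and \eqref{o1}. Summation gives \eqref{o2}.

For \eqref{o3} write $P=\P_\pi(\tau_y\le T)$. By Lemma~\ref{lem:window},
\eqref{compare} and \eqref{crude}, we have $P\to0$ and
$P=(1+o(1))Tq(y)+O(\ell q(y))$. It remains to treat $\kappa=0$. The function
$\phi(x)=\mu xf_y(x)$ is nonnegative and nondecreasing, it satisfies
$\cG g_y=\cL g_y-\phi$, and
\[
\E_\pi\int_0^T\phi(U_t)\,dt=(1+o(1))\,TQ(y).
\]
The integrand vanishes before $\tau_y$. On $\{\tau_y\le T\}$, let $S$ be the
earlier of $T$ and the first visit to $(-\infty,0]$ after $\tau_y$. By
\eqref{compare}, the interval $[S,T]$ contributes at most $CP\,TQ(y)$. By
Dynkin's formula and \eqref{Lg}, the interval $[\tau_y,S]$ contributes
\[
\E_\pi[U_{\tau_y}-y;\,\tau_y\le T]-\E_\pi[g_y(U_S);\,\tau_y\le T]
+O(y^{-\gamma/2}P).
\]
Here $g_y(U_S)\le g_y(U_T)$, which has mean at most $Q(y)/\mu$. Finally,
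$y^{-\gamma/2}P=o(TQ(y))$ by \eqref{upper}, \eqref{hazard} and
$\bar\pi(y)\le Q(y)/(\mu y)$.
\end{proof}

\subsection{The closing region}

By Theorem~\ref{thm:passage}, all the times $\tau_y$ have finite mean. Wald's
identity and \eqref{Ybound} then give
\begin{equation}\label{integrable}
\E_x\sup_{t\le\tau_y}|U_t|<\infty,\quad y\ne0 .
\end{equation}
The general theory of optimal stopping (see \cite[Ch.~3]{Shiryaev} and
\cite[\S2]{PS}) therefore applies to $U$ stopped at $\tau_a$, and yields the
following. The process $e^{-rt}V(U_t)$, stopped at $\tau_a$, is a uniformly
integrable supermartingale. It is a martingale up to the entry time
$\tau^*\le\tau_a$ of the set $\{x:V(x)=x\}$, and $\tau^*$ is optimal.

Put
\[
c=V(0),\qquad\eps=c^{-\gamma/2},\qquad m_-=\int_{(-\infty,0)}|z|\,\nu(dz).
\]

\begin{lemma}\label{lem:region}
The function $V$ is nondecreasing, and $c\to\infty$ as $(a,r)\to(-\infty,0)$.
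When $c$ is large,
\begin{itemize}
\item[(i)] $V(x)>x$ for $a<x<c$;
\item[(ii)] $V(x)\le\max(x,c)+\eps$ for all $x$;
\item[(iii)] $V(x)=x$ for $x\ge c+3\eps$;
\item[(iv)] if $\mu c\ge m_-$, then $V(x)=x$ for all $x\ge b$.
\end{itemize}
\end{lemma}

\begin{proof}
A stopping time that precedes $\tau_a$ for one starting point also does so for
any higher one, where it gives a larger payoff. Thus $V$ is nondecreasing. For
fixed $y>0$, \eqref{integrable} shows that the value at $0$ of the rule
$\tau_y$ tends to $\E_0U_{\tau_y}\ge y$. Hence $c\to\infty$.

(i) For $0\le x<c$ we have $V(x)\ge c>x$. For $a<x<0$, waiting until the exit
time $S$ from $(a,0)$ gains $-(\mu+r)\E_x\int_0^Se^{-rt}U_t\,dt>0$.

(ii) We may take $x>0$. Let $S=\tau^*\wedge\rho$. Since $V(U_\rho)\le c$ and
$\cG g_c\le\cL g_c$, the martingale property and \eqref{Lg} give
\[
V(x)\le c+\E_x(U_S-c)^+\le c+c^{-1/2}+\E_xg_c(U_S)\le c+(x-c)^++\eps .
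\]

(iii) Fix a $C^2$ function $\psi\ge0$, with bounded first and second
derivatives, such that $\psi(0)=0$, $|\psi'|\le\frac12$ on $[-3,3]$, and
$\psi(s)\ge|s|-2$ for all $s$. Given $x_0\ge c+3\eps$, let
\[
w(x)=x+\eps\psi\Big(\frac{x-x_0}\eps\Big),\qquad I=(x_0-3\eps,x_0+3\eps).
\]
Then $w>0$ and $w(x)\ge x$ everywhere, and $w\ge V$ outside $I$ by (ii). On $I$
we have $\cG w\le-\mu c/2+C/\eps<0$. Let $S$ be the earlier of $\tau^*$ and the
exit time from $I$. Then $V(x_0)\le\E_{x_0}w(U_S)\le w(x_0)=x_0$.

(iv) Let $x>x_1>a$ with $V(x_1)=x_1$, so that $x_1\ge c$. Let $S$ be the
earlier of $\tau^*$ and the entry time of $(-\infty,x_1]$. As $V$ is
nondecreasing,
\[
V(x)\le\E_xU_S+\E_x(x_1-U_S)^+ .
\]
The first term is at most $x-\mu x_1\E_xS$. The second is at most the expected
total size of the downward jumps in $[0,S]$, which is $m_-\E_xS$. Hence
$V(x)=x$. This proves the claim for $x>b$, and for $x=b$ it follows by
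monotonicity.
\end{proof}

\subsection{The equal-area rule}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma~\ref{lem:region} gives $c\le b\le c+3\eps$, the second statement in b),
and c). By Lemma~\ref{lem:density}, it is enough to prove \eqref{rule} with $c$
in place of $b$. Put
\begin{gather*}
R_+=Q(c),\qquad R_-=(c-a)q(a)+\int_{-\infty}^aq,\qquad\Sigma=R_++R_-+rc,\\
\ell_+=\log\frac1{q(c)},\qquad\ell_-=\log\frac1{q(a)},\qquad
T=\big(q(c)+q(a)+r\big)^{-1/2}.
\end{gather*}
We must show that $R_+-R_--rc=o(\Sigma)$. Note that $T\to\infty$, while
$Tq(c)$, $Tq(a)$ and $Tr$ tend to zero. We shall apply
Lemma~\ref{lem:overshoot} to $U$ with $y=c$ and $0\le\kappa\le\eps$, in which
case $R\sim R_+$ by \eqref{hazard}. We shall also apply it to $-U$ with $y=|a|$
and $\kappa=c-a$, in which case $R=R_-$.

\emph{Step 1: the logarithmic terms are negligible.} We claim that
\begin{equation}\label{logs}
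\ell_+R_++\ell_-R_-=o(T\Sigma).
\end{equation}
First, $\Sigma\ge\eta cT^{-5}$. This is clear if $q(a)+r\ge\frac12T^{-2}$.
Otherwise $q(c)\ge\frac12T^{-2}$. Then $c\le2T^2$ by \eqref{crude} and
$R_+\ge\eta T^{-3}$ by \eqref{hazard}, which gives the same bound. Second,
\eqref{crude} gives $R_\pm\le Cc\,e^{-\gamma'\ell_\pm}$. So if
$\ell_\pm>\sqrt T$, then $\ell_\pm R_\pm=o(cT^{-5})=o(\Sigma)$. If
$\ell_\pm\le\sqrt T$, then $\ell_\pm R_\pm\le\sqrt T\,\Sigma$. This proves
\eqref{logs}.

\emph{Step 2: $V$ is almost constant under $\pi$.} For $x>0$, the martingale
property up to $\tau_c\wedge\rho$ and Lemma~\ref{lem:region} give
\[
0\le V(x)-c\le\E_x[\eps+U_{\tau_c}-c;\,\tau_c<\rho].
\]
For $x<0$, the supermartingale property up to $\tau_a\wedge\rho'$ gives
\[
0\le c-V(x)\le\E_x[c-U_{\tau_a};\,\tau_a<\rho']+rc\,\E_x\rho' .
\]
We integrate against $\pi$ and use \eqref{o2} and \eqref{return} to get
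\begin{equation}\label{flat}
\int(V-c)^+\,d\pi\le C\ell_+R_+,\qquad
\int(c-V)^+\,d\pi\le C(\ell_-R_-+rc).
\end{equation}
By \eqref{logs}, $\int|V-c|\,d\pi=o(T\Sigma)$.

\emph{Step 3: the balance.} Let $\tau=\tau_a\wedge\tau_c\le\tau^*$. The process
$V(U_t)-r\int_0^tV(U_s)\,ds$ is a martingale up to $\tau$, and
$\E_\pi V(U_T)=\E_\pi V(U_0)$. Therefore
\[
\E_\pi[V(U_\tau)-V(U_T);\,\tau\le T]
=r\,\E_\pi\int_0^{\tau\wedge T}V(U_s)\,ds .
\]
Replacing $V(U_T)$ and $V(U_s)$ by $c$ causes an error of at most
$(1+rT)\int|V-c|\,d\pi$. Since $\P_\pi(\tau\le T)\to0$ by \eqref{upper}, we
obtain
\begin{multline}\label{balance}
\E_\pi[V(U_{\tau_c})-c;\,\tau_c\le T,\ \tau_c<\tau_a]\\
-\E_\pi[c-U_{\tau_a};\,\tau_a\le T,\ \tau_a<\tau_c]=rcT+o(T\Sigma).
\end{multline}
In the first term, $U_{\tau_c}\le V(U_{\tau_c})\le U_{\tau_c}+\eps$. By the
strong Markov property at $\tau_a$, \eqref{compare} and \eqref{o1}, dropping
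the condition $\tau_c<\tau_a$ changes this term by at most
\[
C\,\P_\pi(\tau_a\le T)\,(T+\ell_+)R_+=o(T\Sigma).
\]
By \eqref{o3} and \eqref{logs}, the first term is thus $TR_++o(T\Sigma)$. The
same argument for $-U$ shows that the second expectation in \eqref{balance} is
$TR_-+o(T\Sigma)$. Division by $T$ proves a).

It remains to show that $V(x)=c+o(1)$ for fixed $x$. For $x\ge0$ this is
contained in Lemma~\ref{lem:region}. For $x<0$, monotonicity and \eqref{flat}
give
\[
0\le c-V(x)\le C(\ell_-R_-+rc)/\pi((-\infty,x]).
\]
By a), $cq(a)+rc\le CQ(c)\le Cc^{-\gamma}$. Hence $rc\to0$ and
$cq(a)\le Cq(a)^{\gamma'}$. With \eqref{crude} this yields $\ell_-R_-\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\Psi(y)$ be the logarithm of the left side of \eqref{rule} divided by the
right side, with $y>0$ in place of $b$. It decreases to $-\infty$, and
$\Psi'\le-q/Q$. For fixed $y$ we have $\Psi(y)\to\infty$ as
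$(a,r)\to(-\infty,0)$. So $b_*$ is eventually well defined, and
$b_*\to\infty$. Now
\[
\Big|\int_{b_*}^b\frac{q(y)}{Q(y)}\,dy\Big|\le|\Psi(b)|\to0,
\]
which gives both statements.
\end{proof}

\section{Solution of the free boundary problem for bounded jumps}
\label{sec:FBP}

We now prove Theorem~\ref{thm:bounded}. Its model satisfies (B), and
$m_-<\infty$. By Theorem~\ref{thm:main}, the rule $\tau_b$ is therefore optimal
when $|a|$ is large.

\subsection{The closing level}

We evaluate $p$ by the usual saddle point method. The law $\pi$ has Gaussian
variance $\sigma^2/(2\mu)$ and L\'evy density
$n(z)=\nu((|z|,\infty))/(\mu|z|)$, $0<|z|<J$. Let
$K(\theta)=\log\int e^{\theta x}p(x)\,dx$. Equation \eqref{theta} says that
$K'(\theta)=|a|$. Hence $\theta\to\infty$ and $\theta^{-1}\log|a|\to J$.

The tilted density $p_\theta(x)=e^{\theta x-K(\theta)}p(x)$ has mean $|a|$ and
L\'evy density $e^{\theta z}n(z)$. Its variance $s^2$ tends to infinity and is
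at most $Ce^{\theta J}$. Since the jumps are bounded by $J$, the standardized
law converges to the normal law. The characteristic function satisfies
\[
|\hat p_\theta(t)|
=\exp\Big(-\frac{\sigma^2t^2}{4\mu}-\int(1-\cos tz)\,e^{\theta z}n(z)\,dz\Big).
\]
For $|t|\le\pi/J$ this is at most $e^{-\eta s^2t^2}$. For $|t|>\pi/J$ we keep
only $J/3\le z\le2J/3$ in the integral and get the bound
$\exp(-\sigma^2t^2/(4\mu)-\eta e^{\theta J/3})$. Fourier inversion now gives
\[
\sqrt{2\pi}\,s\,p_\theta(|a|+x)=e^{-x^2/(2s^2)}+o(1),
\quad\text{uniformly in }x .
\]
Thus $p(|a|+x)\le(1+o(1))\,p(a)e^{-\theta x}$ for all $x$, with asymptotic
equality for bounded $x$. It follows that $Q(|a|-w)\sim q(a)e^{\theta w}/\theta$
uniformly for bounded $w$.

At the level $|a|-w$, the ratio of the two sides of \eqref{rule} is therefore
$(1+o(1))\,e^{\theta w}/(2|a|\theta)$. For fixed $h>0$ take
$w=\theta^{-1}(\log(2|a|\theta)\pm h)$, which tends to $J$. The ratio then
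tends to $e^{\pm h}$. It is a decreasing function of the level, and it tends to
one at $b$. This proves \eqref{gap}.

\subsection{Existence and uniqueness}

We use the following results from \cite[Theorem~1.1 and \S\S2--3]{LLW}.
\begin{itemize}
\item[--] For each $y>a$, the first two lines of \eqref{FBP} have a unique
classical solution $u_y$. It is continuous on $\RR$ and $C^2$ on $[a,y]$, and
$u_y(x)$ is the mean of $U$ at its exit from $(a,y)$ when $U_0=x$.
\item[--] The function $F(y)=u_y'(y-)-1$ is continuous, and it is negative for
$y\le0$.
\item[--] If $F(y)=0$, $u_y(x)\ge x$ on $\RR$, and $\cG u_y\le0$ on
$(y,\infty)$, then $u_y=V$.
\end{itemize}
Let $|a|$ be so large that $m_-/\mu<b<|a|$ and $V=u_b$.

First, $F(y)>0$ for $y>b$. Indeed, $w=V-u_y$ is nonnegative and vanishes at
$y$. For $x>b$, monotonicity gives $V(x+z)-(x+z)\le\max(-z,0)$. Hence
$\cG w=\cG V\le m_--\mu b<0$ on $(b,y)$. If $w'(y-)=0$, this forces
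$w''(y-)<0$, which contradicts $w\ge0$. So $F(y)=-w'(y-)>0$.

By continuity, $F$ has a zero, and all its zeros lie in $(0,b]$. Let $y$ be one
of them and put $v(x)=u_y(x)-x$. We show that $y=b$. We have $|v|\le C|a|$ and
$\cG v=\mu x$ on $(a,y)$, so that $|v''|\le C|a|(1+|v'|)$ there. On $[a,a+h]$
we also have $\sup|v'|\le2h^{-1}\sup|v|+h\sup|v''|$. Taking for $h$ a small
multiple of $1/|a|$, we find $|v'(a+)|\le Ca^2$.

Since $v$ is Lipschitz on $\RR$, we may differentiate the equation. This gives
$(\cG-\mu)v'=\mu$ on $(a,y)$, with $v'=0$ outside $[a,y]$ and $v'(y-)=0$. By the
Feynman-Kac formula,
\[
v'(x)\le Ca^2\,\E_xe^{-\mu\tau_a}
-\E_x\big[1-e^{-\mu(\tau_a\wedge\tau_y)}\big],\quad a<x<y .
\]
Let $-2J\le x\le-J$. The last expectation is at least $\eta$, because $U$ must
first leave $(-3J,0)$. By monotonicity and \eqref{upper} for $-U$,
\[
\P_x(\tau_a\le t)\le C\,\P_\pi(\tau_a\le t)\le C(1+t)e^{-|a|},
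\]
since $\pi$ has all exponential moments. So $v'<0$ on $[-2J,-J]$ when $|a|$ is
large. The Feynman-Kac formula, stopped at the exit from $(-J,y)$, extends this
inequality to $[-2J,y)$. Thus $v$ is nonincreasing and nonnegative on
$[-2J,\infty)$. For $a<x<0$, with $S$ the exit time from $(a,0)$,
\[
v(x)=\E_x\Big[v(U_S)-\mu\int_0^SU_t\,dt\Big]\ge0 .
\]
Hence $u_y(x)\ge x$ on $\RR$.

For $x>y$ we have $\cG u_y(x)=-\mu x+\int v(x+z)\,\nu(dz)$, which is decreasing
in $x$. By the equation on $(a,y)$, its limit as $x\downarrow y$ is
$-\frac12\sigma^2v''(y-)$. This is nonpositive, because $v\ge0$ and
$v(y)=v'(y-)=0$. The verification theorem gives $u_y=V$. In particular
$V(y)=y$, so $y=b$. This completes the proof of Theorem~\ref{thm:bounded}. \qed

\end{document}
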